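# How Much Analog Width Is a Digital Expert Worth? Exponential Separation and Optimal Expert Selection for Heterogeneous Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous deployment of Mixture-of-Experts (MoE) models keeps noise-sensitive experts on a digital accelerator and programs the others into analog memory. Since analog neurons are cheap, one may hope to replace the digital experts by wider analog experts trained for the noise. We determine the price of this replacement. Under programming noise of magnitude $c$, the smallest worst-case error with which $N$ analog neurons emulate one digital ReLU neuron $w$ is of order $c\|w\|_\infty/\sqrt{\log N}$, for $d^2\le N\le e^{1/c^2}$ in dimension $d$. The required width is therefore exponential, whatever weights and activations are used. For a whole ReLU MoE block, we find the optimal mean squared error, including its constant, in a small-noise, large-width limit. It is a sum of explicit per-expert scores, so ranking by these scores selects the digital experts optimally, even when the analog experts are jointly retrained. Finally, we show that polynomial width suffices for a target if and only if it extends to an entire function of finite order. GELU experts meet this condition, while ReLU and SwiGLU neurons do not.

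## 1 Introduction

Most parameters of an MoE model belong to its experts, and moving them from memory is a major cost of inference. Analog in-memory computing (AIMC) avoids this movement, but the programmed weights differ randomly from the intended ones (Le Gallo et al., 2023).

Chowdhury et al. (2026) address this by computing the experts of largest *maximum neuron norm score* digitally. In a classification model, they give sufficient conditions on the noise for the all-analog and heterogeneous deployments to generalize. The second condition is the weaker one.

That comparison concerns one set of trained weights at one width. It does not say whether the digital experts provide something that more analog hardware could not. A designer could duplicate a sensitive expert, widen it, or retrain it with noise injection (Rasch et al., 2023). Independent errors average out, so one might expect the error to fall as $N^{-1/2}$ with the width $N$. This leads us to ask:

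<p align="center"><i>How wide must an analog expert be to replace a digital one, and which experts should stay digital when all the others may be redesigned?</i></p>

We answer both parts for the noise model used in their analysis. Our contributions are as follows.

1. **An exponential exchange rate.** We prove matching bounds, with absolute constants, on the error of emulating one digital ReLU neuron. Over an explicit range of errors $\varepsilon$, the required width is $\exp(\Theta(c^2\|w\|_\infty^2/\varepsilon^2))$. The lower bound places no restriction on weights, biases or activations, and it covers gated units.

2. **The optimal score for digital expert selection.** With analog experts of width $N$, the smallest mean squared error of an MoE block is asymptotically
$$\frac1{3\pi}\Big(\frac{c}{\sqrt{\log(cN)}}\Big)^{3}\sum_{s\text{ analog}}\mathrm{KinkScore}^{(s)},$$
where the score is given in (4). The minimum is over all weights of all analog experts.

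3. **A characterization of polynomial overhead.** At a fixed noise level, the error can decay polynomially in the width exactly when the target extends to an entire function of finite order.

### 1.1 Related Works

**Analog deployment of large models.** Zhou et al. (2026) use expert replacement and router calibration for analog MoE models. Karfakis & Gupta (2026) reduce analog error by centering and rotations. Like Chowdhury et al. (2026), these works evaluate particular methods. We are not aware of an earlier lower bound that holds for every choice of analog weights at every width.

**Redundancy in noisy networks.** Garg et al. (2021) average repeated matrix products, and Semenova et al. (2022) analyze noise propagation. The closest work is Kosmella et al. (2023). They observe that averaging the outputs of identical noisy networks leaves a bias, and prove that averaging *before* each activation gives arbitrary accuracy. We determine how well any combination of units *after* the activation can do, and give the trade-off between the two kinds of redundancy. Attali (2026) relates analytic shallow networks to polynomial approximation under coefficient constraints. We need no such constraint, because the variance supplies one.

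**Nonsmooth functionals and deconvolution.** Our tools come largely from statistics. Building on Lepski et al. (1999), Cai & Low (2011) show that the average absolute value of $n$ normal means is estimable at rate $\log\log n/\log n$ for bounded means and $1/\sqrt{\log n}$ for unbounded means. Both rates reappear here, and if all units share one weight vector our single-neuron problem is close to theirs. In our problem, all units see the same token and the designer chooses what each measures, with noise depending on that choice.

Logarithmic rates are classical in Gaussian deconvolution (Carroll & Hall, 1988), as is the link between unbiased estimation and entire functions (Stefanski, 1989). Lemma 4.1 is a complex form of the Chapman–Robbins (1951) inequality. Our constructions use extrapolation to zero noise (Cook & Stefanski, 1994; Temme et al., 2017), the kernels of Wand & Schucany (1990), and Maurey's sampling argument (see Barron, 1993).

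## 2 Background

### 2.1 The Mixture-of-Experts Architecture

Tokens are normalized and lie on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge3$. We write $|\cdot|$ for the Euclidean norm and $\phi(z)=\max(z,0)$. A block with $k$ experts of width $m$ computes
$$f(x)=\sum_{s=1}^kG_s(x)f_s(x),\qquad f_s(x)=\sum_{r=1}^m v_{s,r}\,\phi(w_{s,r}\cdot x).\tag{1}$$
Here $w_{s,r}\ne0$ is a column of the up-projection and $v_{s,r}\in\mathbb R^d$ is a row of the down-projection. The routing weight $G_s(x)$ is zero when expert $s$ is not selected. The router is digital.

### 2.2 Analog In-Memory Computing

**Programming noise.** A column with intended weights $u$ and full-scale value $B>0$ is stored as
$$\hat u=u+cBZ,\qquad Z\sim\mathcal N(0,I),\qquad B\ge\|u\|_\infty,\tag{2}$$
independently across columns, where $0<c\le1$. The choice $B=\|u\|_\infty$ is the model analyzed by Chowdhury et al. (2026). A larger $B$ is available in that model by writing $B$ into a spare row whose input is zero. Our lower bounds hold for every choice of $B$, and our constructions use this freedom. Weights are chosen before the noise is drawn, and converter noise is ignored.

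**Analog experts.** An *analog ReLU expert* of width $N$ computes $\sum_{j\le N}\hat a_j\phi(\hat u_j\cdot x)$, with both projections programmed by (2). A *general analog expert* of width $N$ and fan-in $q$ computes
$$\hat F(x)=\sum_{j=1}^NH_j(\hat u_{j1}\cdot x,\dots,\hat u_{jq}\cdot x,\ \xi_j).\tag{3}$$
The read-outs $H_j$ are arbitrary measurable functions. The $\xi_j$ are further independent random variables, such as down-projection noise. This class includes any activation, exact biases, gated units ($q=2$), and the averaging of $q$ columns before the activation.

## 3 The Proposed Selection of Digital Experts

**The kink score.** We define
$$\mathrm{KinkScore}^{(s)}:=\sum_{r=1}^m|v_{s,r}|^2\,\|w_{s,r}\|_\infty^3\,\rho_{s,r},\qquad \rho_{s,r}:=\frac1{|w_{s,r}|}\int_{\mathbb S\cap w_{s,r}^\perp}G_s^2\,p,\tag{4}$$
where $p$ is the token density and the integral uses $(d-2)$-dimensional surface measure. Thus $\rho_{s,r}$ is the density at zero of the pre-activation $w_{s,r}\cdot x$, with tokens weighted by $G_s^2$. A weighted histogram on calibration data estimates it.

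> **Step 1.** Compute (4) for every expert in the block.
>
> **Step 2.** Keep the $\Gamma$ fraction of experts with the highest scores digital.
>
> **Step 3.** In every other expert, replace each neuron by the signed combination of perturbed analog copies given in (10).

**Rationale behind the score.** On average, noise rounds the kink of a ReLU over a distance proportional to $c\|w\|_\infty$. Width removes variance quickly but removes this rounding very slowly. The squared height of the rounding contributes two powers of $\|w\|_\infty$. The fraction of tokens affected contributes a third power and the factor $\rho$.

## 4 Theoretical Support of Expert Selection

### 4.1 Key Theoretical Insights

**1. Width buys only a logarithmic range of frequencies.** Noise attenuates frequency $t$ along a coordinate direction by at least $e^{-c^2t^2/2}$. Restoring that frequency multiplies the variance by about $e^{c^2t^2}$. Averaging over $N$ units can pay for this only up to $t\approx\sqrt{\log N}/c$.

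**2. Retraining cannot share the remaining error among experts.** The lost frequencies are concentrated near the kinks, and different kinks overlap negligibly. The optimal error is therefore additive over experts, and a ranking solves the selection problem.

### 4.2 Analytical Setup

**Worst-case emulation.** For continuous $f:\mathbb S\to\mathbb R$, let
$$\mathcal R_N(f):=\inf_{\hat F}\ \sup_{x\in\mathbb S}\big(\mathbb E|\hat F(x)-f(x)|^2\big)^{1/2}.$$
The infimum is over general analog experts (3) of width $N$ and fan-in $q$.

**Heterogeneous deployment.** Fix the block (1) and a set $\mathcal D\subseteq[k]$. The router and the experts in $\mathcal D$ are computed exactly. Every other expert is replaced by an arbitrary analog ReLU expert of width at most $N$. Let $\mathcal E^*(\mathcal D)$ be the infimum, over all these replacements jointly, of the mean squared output error. The mean is over the token and the noise. We assume the following.

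- **(A1)** The token density $p$ on $\mathbb S$ is continuous.
- **(A2)** The $G_s$ are bounded. Finitely many hyperplanes through the origin divide $\mathbb S$ into open cells, and on each cell every $G_s$ is either zero or positive and real-analytic.
- **(A3)** The hyperplanes $w_{s,r}^\perp$ differ from one another and from those in (A2).

Linear token-choice routing with softmax weights and any number of selected experts satisfies (A2). Generic weights satisfy (A3).

### 4.3 Theoretical Guarantees

**Lemma 4.1.** *Suppose the expert (3) has mean $F(x)$ and finite variance $V(x)$ at every $x\in\mathbb S$. Then $F$ has an entire extension to $\mathbb C^d$ such that*
$$|F(x+\zeta)-F(x)|\le\sqrt{NV(x)}\,\exp\Big(\frac{q\|\zeta\|_1^2}{2c^2}\Big),\qquad x\in\mathbb S,\ \zeta\in\mathbb C^d.$$

The bound involves neither the weights nor the read-outs. This is why the next theorem applies to every training method.

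**Theorem 4.2 (Exchange rate).** *Let $f(x)=\phi(w\cdot x)$ with $|w|=1$. Put $\omega=\|w\|_\infty$ and $\bar c=c/\sqrt q$.*

*(i) For all $N\ge3$,*
$$\mathcal R_N(f)\ge\frac{\omega}{600}\cdot\frac{\log(1+\bar c\sqrt{\log N})}{\log N}.$$

*(ii) There is an absolute constant $C$ such that, for all $N\ge(qd)^2$,*
$$\mathcal R_N(f)\le C\,\frac{\log(1+\omega\bar c\sqrt{\log N})}{\log N}.$$
*This error is achieved with a noisy down-projection and bias-free ReLU units, each averaging $q$ copies of $w$, $-w$ or $0$.*

When $(qd)^2\le N\le e^{q/c^2}$, the two bounds match up to an absolute constant:
$$\mathcal R_N(f)=\Theta\Big(\frac{c\|w\|_\infty}{\sqrt{q\log N}}\Big).$$
Hence, for $\omega\bar c^2\le\varepsilon\le\omega\bar c/(C'\sqrt{\log(qd)})$ with $C'$ absolute, the least width reaching error $\varepsilon$ is $\exp(\Theta(\omega^2\bar c^2/\varepsilon^2))$. For fixed $c,q,d$ and $\varepsilon\to0$, it is $\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$.

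The formula also shows where redundancy should go: doubling $q$ changes the rate as much as squaring $N$. If the hardware can average columns before the activation and has an exact output stage, one unit already achieves error $c\omega/\sqrt q$. The exponential cost arises when the expert architecture is kept and only its width and weights change.

**Theorem 4.3 (Optimal heterogeneous error).** *Fix a block satisfying (A1)–(A3). Let $c\to0$ and $N\to\infty$ with $cN\to\infty$ and $c^2\log N\to0$. Then, for every $\mathcal D$,*
$$\mathcal E^*(\mathcal D)=\Big(\frac{c}{\sqrt{\log(cN)}}\Big)^{3}\Big(\frac1{3\pi}\sum_{s\notin\mathcal D}\mathrm{KinkScore}^{(s)}+o(1)\Big).$$
*In particular, for every digital budget, the experts with the highest scores are an asymptotically optimal choice of $\mathcal D$.*

The upper bound uses no training. Noise-aware retraining therefore cannot improve even its leading constant. We note three further consequences.

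**The worth of digital experts.** Suppose the digital experts carry a fraction $\theta<1$ of the total score. An all-analog block of width $N'$ matches the heterogeneous error when $\log(cN')\sim(1-\theta)^{-2/3}\log(cN)$. For $\theta=7/8$, this means raising $cN$ to the fourth power.

**Plain replication.** Averaging infinitely many unmodified copies of each analog expert leaves the error
$$c^3\Big(\frac{2-\sqrt2}{3\sqrt\pi}\sum_{s\notin\mathcal D}\mathrm{KinkScore}^{(s)}+o(1)\Big),$$
as shown in Appendix D.1. The same ranking is optimal there, and the best redesign gains only a factor of about $1.04\,(\log cN)^{3/2}$.

**The maximum neuron norm score.** The $\mathrm{MaxNNScore}$ of Chowdhury et al. (2026) is the product of the largest column norms of the two projections. Directly from (4),
$$\mathrm{KinkScore}^{(s)}\le d\,\big(\mathrm{MaxNNScore}^{(s)}\big)^2\max_r|w_{s,r}|\rho_{s,r}.$$
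This supports their rule that experts of small norm may be made analog. No converse holds. The rescaling $(w_{s,r},v_{s,r})\mapsto(\lambda w_{s,r},v_{s,r}/\lambda)$ preserves the expert and its kink score, but it can make $\mathrm{MaxNNScore}$ arbitrarily large.

Our last result covers smooth and gated targets. An entire function $\Phi$ has *finite order* if $|\Phi(\zeta)|\le C\exp(|\zeta|^\kappa)$ for some $C,\kappa>0$.

**Theorem 4.4 (Polynomial overhead).** *Fix $c,q,d$ and a continuous $f:\mathbb S\to\mathbb R$. Then $\mathcal R_N(f)=O(N^{-a})$ for some $a>0$ if and only if $f$ is the restriction of an entire function of finite order on $\mathbb C^d$. Polynomial read-outs then suffice.*

The exact GELU is entire of order two, so every output coordinate of a GELU or GELU-gated expert has polynomial overhead. A SwiGLU neuron $\mathrm{SiLU}(w\cdot x)(w'\cdot x)$ with $w,w'\ne0$ does not. On a great circle in a plane containing $w$ and $w'$, it equals $\mathrm{SiLU}(|w|\cos\theta)\,|w'|\cos(\theta-\theta_0)$, which has poles where $|w|\cos\theta=i\pi$. For smooth targets this obstruction is asymptotic, and it may appear only at very small errors.

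## 5 Conclusion

Replacing a digital ReLU expert by a wider analog one has an exponential cost, which retraining cannot avoid. The error that remains is governed by an explicit additive score, and this score identifies the best experts to keep digital.

Our results concern the output error of one block, and we report no experiments. Theorem 4.3 is a limit at fixed dimension, with a rate of convergence that depends on $d$. We do not cover methods that measure the realized noise of a chip and then adapt to it. Such methods, and sharp constants for gated experts, remain open.

## Impact Statement

This work is theoretical. It may help designers avoid spending area and energy on ineffective forms of redundancy.

## A Preliminaries

Throughout, $g$ is a standard Gaussian scalar or vector, and dot products of complex vectors are bilinear. On a unit token, a column returns $u\cdot x+cBg$. The Fourier transform is $\mathcal FA(\xi)=\int A(t)e^{-i\xi\cdot t}dt$.

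For a complex vector $\tau$, put $\ell_\tau=\exp(\tau\cdot g-\tau\cdot\tau/2)$. Gaussian integration gives
$$\mathbb E\ell_\tau=1,\qquad \mathbb E|\ell_\tau|^2=e^{|\tau|^2},\qquad \mathbb E|\ell_\tau|^4\le e^{6|\tau|^2}.\tag{5}$$

Let $\phi_\sigma(z)=\mathbb E\phi(z+\sigma g)$. This function is entire, its second derivative is the $\mathcal N(0,\sigma^2)$ density, and $\phi_\sigma(z)=z+\phi_\sigma(-z)$. Let $\nu(b)=\operatorname{Var}\phi(b+cg)$.

**Lemma A.1.** *Let $b\in\mathbb R$ and $\tau\in\mathbb C$.*

*(a) The function $\nu$ is nondecreasing, and $c^2/3\le\nu(b)\le c^2$ for $b\ge0$.*

*(b) $|\phi_c(b+c\tau)-\phi_c(b)|\le\sqrt{\nu(b)}\,e^{|\tau|^2/2}$.*

*(c) If $b\le0$, then $|\phi_c(b+c\tau)|\le\sqrt{2\nu(b)}\,\exp\big(-b^2/(8c^2)+3|\tau|^2/2\big)$.*

*Proof.* Let $X=\phi(b+cg)$. We have $\nu'(b)=2\,\mathbb EX\,\mathbb P(X=0)\ge0$, $\nu(0)=c^2(\frac12-\frac1{2\pi})$ and $\nu(\infty)=c^2$. This gives (a).

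A change of Gaussian density gives $\phi_c(b+c\tau)=\mathbb E[X\ell_\tau]$. The difference in (b) is thus $\mathbb E[(X-\mathbb EX)\ell_\tau]$, and Cauchy–Schwarz with (5) applies.

For $b\le0$ we have $(\mathbb EX)^2\le\mathbb EX^2\,\mathbb P(X>0)\le\mathbb EX^2/2$, so $\mathbb EX^2\le2\nu(b)$. Hölder's inequality bounds $|\mathbb E[X\ell_\tau]|$ by $(\mathbb EX^2)^{1/2}\,\mathbb P(X>0)^{1/4}(\mathbb E|\ell_\tau|^4)^{1/4}$. Since $\mathbb P(X>0)\le e^{-b^2/(2c^2)}$, part (c) follows. ∎

The next lemma is the source of the constant $1/(3\pi)$. Its functions may be vector-valued.

**Lemma A.2.** *Let $\lambda'>\lambda>0$ and $\epsilon=(\lambda'-\lambda)/2$. Fix $A>1$ with $\epsilon(A^2-1)>\lambda$, and let $L\to\infty$ along a sequence. Suppose that:*

- *$P_L$ is holomorphic near the rectangle $|\operatorname{Re}t|\le AL$, $|\operatorname{Im}t|\le L$, and $|P_L(t)-P_L(0)|=O(e^{\lambda L})$ on it;*
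- *on $[-AL,AL]$ we have $|f_L(t)|\le C|t|$, and $f_L(t)\to bt+J\phi(t)$ pointwise.*

*Then*
$$\liminf\int_{-AL}^{AL}|P_L-f_L|^2dt\ge\frac{|J|^2}{3\pi\lambda'^3}.$$

*Proof.* We may pass to a subsequence on which the integrals converge to a finite lower limit. Then $P_L=O(1)$ at some point of $[0,1]$, so $P_L=O(e^{\lambda L})$ on the rectangle.

Take $\psi$ with $\mathcal F\psi\in C_c^\infty(\{|\xi|>\lambda'\})$, and let $W(t)=e^{-\epsilon t^2/L}$. The positive-frequency part of $\psi$ satisfies $|\psi_+(t+i\eta)|\le Ce^{-\lambda'\eta}$ for $\eta\ge0$. Move the contour of $\int_{-AL}^{AL}P_L\psi_+W$ to the upper boundary of the rectangle. The top contributes $O(Le^{(\lambda-\lambda'+\epsilon)L})$ and the sides contribute $O(Le^{(\lambda-\epsilon(A^2-1))L})$. Both tend to zero. The lower boundary handles the negative frequencies in the same way. Hence $\int P_L\psi W\to0$.

Since $\int t\psi=0$, dominated convergence gives
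$$\int_{-AL}^{AL} f_L\psi W\to J\int\phi\,\psi=-\frac J{2\pi}\int\xi^{-2}\mathcal F\psi(\xi)\,d\xi.$$
By Cauchy–Schwarz, $\liminf\|P_L-f_L\|_2\ge|J|\,|\int\phi\psi|/\|\psi\|_2$. By Plancherel's theorem, the supremum of $|\int\phi\psi|^2/\|\psi\|_2^2$ over admissible $\psi$ is $\frac1{2\pi}\int_{|\xi|>\lambda'}\xi^{-4}d\xi=1/(3\pi\lambda'^3)$. ∎

## B Proof of Lemma 4.1

The units are independent and their sum is square-integrable. So each has a finite variance $V_j(x)$, and $V=\sum_jV_j$.

The mean $F_j(x)$ of unit $j$ is the integral of its read-out against a Gaussian density centered at $(u_{jl}\cdot x)_{l\le q}$, with standard deviations $cB_{jl}$. Use the same integral to define $F_j$ on $\mathbb C^d$. With $\tau_l=u_{jl}\cdot\zeta/(cB_{jl})$, we obtain $F_j(x+\zeta)=\mathbb E[H_j\ell_\tau]$, where the expectation is at the token $x$. By (5), this integral converges locally uniformly in $\zeta$, so $F_j$ is entire. Moreover,
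$$|F_j(x+\zeta)-F_j(x)|=|\mathbb E[(H_j-\mathbb EH_j)\ell_\tau]|\le\sqrt{V_j(x)}\,e^{|\tau|^2/2}.$$
Since $B_{jl}\ge\|u_{jl}\|_\infty$, we have $|\tau|^2\le q\|\zeta\|_1^2/c^2$. Summing over $j$ and using $\sum_j\sqrt{V_j}\le\sqrt{NV}$ completes the proof. ∎

## C Proof of Theorem 4.2

In this section $L=\log N$, and all constants are absolute.

### C.1 Lower bound

Consider an expert with worst-case error $\omega\varepsilon<\infty$ and mean $F$. Let $e$ be a signed coordinate vector with $w\cdot e=\omega$. Choose a unit vector $x_0\perp w$ supported on two other coordinates. Put
$$x(\theta)=x_0\cos\theta+e\sin\theta,\qquad P(\theta)=F(x(\theta))/\omega,\qquad U(\theta)=\phi(\sin\theta).$$
Then $P$ is entire and $2\pi$-periodic, $\|P-U\|_\infty\le\varepsilon$ on the real line, and $V\le\omega^2\varepsilon^2$.

Let $y=\log(1+\bar c\sqrt L)$. For real $\theta$, the vector
$$\zeta=x(\theta-iy)-x(\theta)=(\cosh y-1)\,x(\theta)-i\sinh y\;x'(\theta)$$
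has at most three nonzero coordinates. So $\|\zeta\|_1^2\le3(e^y-1)^2=3\bar c^2L$. By Lemma 4.1, the function $D(\theta)=P(\theta-iy)-P(\theta)$ satisfies $\|D\|_\infty\le\varepsilon N^2$.

Write $A[l]$ for the $l$-th Fourier coefficient of a periodic function $A$. Let $n$ be the least even integer with $n\ge3L/y$. Since $y\le L$, we have $n\le5L/y$. Define
$$T(A)=\sum_{|j|<n}(1-|j|/n)\,A[2n+j].$$
The Fejér kernel is nonnegative with mean one, so $|T(A)|\le\|A\|_\infty$.

For $l\ge2$, we have $U[l]=-1/(\pi(l^2-1))$ if $l$ is even and $U[l]=0$ if $l$ is odd. The weights of the even indices in $T$ sum to $n/2$, and all indices are below $3n$. Thus $|T(U)|\ge1/(18\pi n)$.

Next, $D[l]=(e^{ly}-1)P[l]$. Define $D_a$ by $D_a[l]=e^{-ay|l-n|}D[l]$. It is the convolution of $D$ with a modulated Poisson kernel, so $\|D_a\|_\infty\le\|D\|_\infty$. Expanding $1/(e^{ly}-1)$ as a geometric series gives
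$$|T(P)|=\Big|\sum_{a\ge1}e^{-any}\,T(D_a)\Big|\le\frac{\varepsilon N^2}{N^3-1}\le\varepsilon.$$
Therefore $1/(18\pi n)\le|T(U-P)|+|T(P)|\le2\varepsilon$. It follows that $\varepsilon\ge y/(180\pi L)\ge y/(600L)$. ∎

### C.2 Upper bound

Let $\sigma=\omega\bar c$, $z=w\cdot x\in[-1,1]$ and $\Psi=\log(1+\sigma\sqrt L)/L$. Note that $\Psi\ge\sigma/(2L)$.

For any $\sigma'\ge\sigma$, a ReLU unit averaging $q$ columns $w$ of full scale $\omega\sigma'/\sigma$ has mean $\phi_{\sigma'}(z)$. The columns $-w$ and $0$ give $\phi_\sigma(-z)$ and $\sigma/\sqrt{2\pi}$. So affine functions of $z$ are also combinations of unit means.

**Step 1: a narrow kernel made of wide Gaussians.** For $n\ge1$, define the Jackson polynomial $J$, of degree $2n-2$, by
$$J(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^4.$$
On $[0,1]$ we have $0\le J(t)\le\min\{1,(n^2t)^{-2}\}$, and $J(t)\ge(2/\pi)^4$ for $t\le n^{-2}$. All roots of $J$ are positive. The Chebyshev bound $U_{n-1}(t)\le(2t)^{n-1}$ for $t\ge1$ gives $J(-t)\le(4+4t)^{2n}$ for $t\ge0$. Put
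$$\xi=\frac{z^2}{4n\sigma^2},\qquad \delta=1-e^{-1/(4n\sigma^2)},\qquad h=2\sigma\sqrt{\delta/n},\qquad K(z)=e^{-\xi}J\Big(\frac{1-e^{-\xi}}\delta\Big).$$
Then $n^2\xi/\delta=z^2/h^2$, and
$$h\le\min\{2\sigma/\sqrt n,\ 1/n\},\qquad 1/\delta\le1+4n\sigma^2.\tag{6}$$
Since $e^{-\xi}(1-e^{-\xi})^{-2}\le\xi^{-2}$, we have $0\le K(z)\le\min\{1,(h/z)^4\}$ on $[-1,1]$. Also $K\ge e^{-1}(2/\pi)^4$ on $[-h,h]$. Hence $I=\int_{-1}^1K\ge h/C$, and
$$A(z):=\frac1I\int_{-1}^1\phi(z-b)K(b)\,db\quad\text{satisfies}\quad|A(z)-\phi(z)|\le\frac1I\int_{-1}^1|b|K(b)\,db\le Ch.\tag{7}$$

**Step 2: $A$ is a combination of unit means.** Expanding in powers of $e^{-\xi}$ gives
$$K(z)=\sum_{j=1}^{2n-1}b_je^{-z^2/(2\sigma_j^2)},\qquad\sigma_j^2=\frac{2n\sigma^2}j\in[\sigma^2,2n\sigma^2].$$
As the roots of $J$ are positive, $\sum_j|b_j|\le J(-2/\delta)\le(12/\delta)^{2n}$.

On $[-1,1]$ we have $A''=K/I$. So $A(z)=\sum_ja_j\phi_{\sigma_j}(z)+\alpha z+\beta$, where
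$$a_j=\frac{\sqrt{2\pi}\,\sigma_jb_j}{I},\qquad\alpha=\frac12\Big(1-\sum_ja_j\Big),\qquad\beta=A(0)-\sum_j\frac{a_j\sigma_j}{\sqrt{2\pi}}.$$
Here $\sum_j|a_j|\le Cn\delta^{-1/2}(12/\delta)^{2n}$ and $|A(0)|\le C\sigma$. Thus $A$ is a combination of $2n+2$ unit means, with coefficients bounded by $M=(C/\delta)^{3n}$.

**Step 3: variance.** Use $R=\lfloor N/(2n+2)\rfloor$ copies of each unit. Divide the coefficients by $R$, and give the down-projection the full scale $M/R$. Including down-projection noise, each unit has variance at most
$$(M/R)^2\big(2n\sigma^2+c^2(1+2n\sigma^2)\big).$$
Since $\sigma^2\le c^2\le qd\,\sigma^2\le\sqrt N\sigma^2$, the total variance is at most
$$Cn^3M^2c^2/N\le(C_1/\delta)^{6n}\sigma^2N^{-1/2}.$$

Take $n=\lfloor\kappa L/\log(e+\sigma^2L)\rfloor$ for a small absolute $\kappa>0$. If $n\ge1$, then (6) gives $(C_1/\delta)^{6n}\le N^{1/4}$, and $R\ge1$. By (7), the error is at most $Ch+\sigma N^{-1/8}$. The second term is $O(\Psi)$. So is the first, by the bound $h\le2\sigma/\sqrt n$ when $\sigma^2L\le1$ and by $h\le1/n$ otherwise.

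If $n=0$, then $N$, and hence $qd$, is bounded by an absolute constant. A single unit then has error $O(c)=O(\Psi)$. ∎

## D Proof of Theorem 4.3

In this section $L=\log(cN)$ and $h=c/\sqrt L$. Thus $L\to\infty$ and $c^2L\to0$. Constants may depend on the block and on fixed auxiliary parameters, but not on $c$, $N$ or the analog weights. Both (1) and (4) are invariant under rescaling a neuron, so we assume $\|w_{s,r}\|_\infty=1$. Write $\Sigma=\sum_{s\notin\mathcal D}\mathrm{KinkScore}^{(s)}$.

### D.1 Upper bound

**Step 1: deconvolution in weight space.** Fix $\epsilon\in(0,1/2)$. All up-projection columns will have full scale $1+\epsilon$. Put
$$\sigma=(1+\epsilon)c,\qquad\beta=\sigma^2/\epsilon,\qquad\theta=1-\epsilon-\epsilon^2,\qquad n=\Big\lfloor\frac{(1-\epsilon)L}{2\log(1/\theta)}\Big\rfloor,\qquad\Lambda=\sqrt{2n/\beta}.$$
Let $Q_n(t)=e^{-t}\sum_{j<n}t^j/j!$, the probability that a Poisson variable of mean $t$ is below $n$. Define a real radial function $\mu$ on $\mathbb R^d$, of integral one, by
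$$\mathcal F\mu(\xi)=e^{\sigma^2\xi\cdot\xi/2}\,Q_n(\beta\,\xi\cdot\xi/2).$$
For complex $t$ we have $|\sum_{j<n}t^j/j!|\le\theta^{-n}e^{\theta|t|}$. Consequently,
$$|\mathcal F\mu(\xi+i\eta)|\le\theta^{-n}\exp\big(-\epsilon^2\beta|\xi|^2/2+\beta|\eta|^2\big).$$
Shift the inversion integral for $\mu(b)$ to $\eta=b/(2\beta)$. With $\gamma$ the $\mathcal N(0,2\beta I)$ density, this gives
$$|\mu(b)|\le M\gamma(b),\qquad M=C\theta^{-n}\le Ce^{(1-\epsilon)L/2}.\tag{8}$$

For $x\in\mathbb S$, push $\mu$ forward by $b\mapsto b\cdot x$ and convolve with $\mathcal N(0,\sigma^2)$. The result is the even Schwartz kernel $K$ with $\mathcal FK(t)=Q_n(nt^2/\Lambda^2)$. Since $(\phi*K-\phi)''=K-\delta_0$ and $\phi*K-\phi$ decays rapidly,
$$\int\phi_\sigma((w+b)\cdot x)\,\mu(b)\,db=\phi(w\cdot x)+\Lambda^{-1}E_n(\Lambda\,w\cdot x),\qquad\mathcal FE_n(t)=\frac{1-Q_n(nt^2)}{t^2}.\tag{9}$$

**Step 2: the bias.** Markov's inequality gives $0\le1-Q_n(nt^2)\le\min(1,t^2)$. By the law of large numbers, $1-Q_n(nt^2)\to1_{|t|>1}$ almost everywhere. So $E_n$ converges in $L^2(\mathbb R)$ to a function of squared norm $1/(3\pi)$.

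Under the measure $G_s^2p$, the variable $w_{s,r}\cdot x$ has a bounded density, because $d\ge3$. By (A1)–(A3) and dominated convergence, this density is continuous at zero, with value $\rho_{s,r}$. We claim that whenever $A_n\to A$ in $L^2(\mathbb R)$ and $\Lambda\to\infty$,
$$\Lambda\int_{\mathbb S}\Big|\sum_{s\notin\mathcal D,\,r}G_s(x)\,v_{s,r}A_n(\Lambda\,w_{s,r}\cdot x)\Big|^2p\ \longrightarrow\ \|A\|_2^2\,\Sigma.$$
By boundedness of the densities, the square root of the left side is a seminorm in $A_n$ bounded by $C\|A_n\|_2$. It therefore suffices to treat a fixed continuous $A_n=A$ of compact support. The diagonal terms then give the stated limit. Each cross term is $O(\Lambda^{-1})$, since two nonparallel slabs of width $O(\Lambda^{-1})$ meet $\mathbb S$ in measure $O(\Lambda^{-2})$. This proves the claim.

Replacing each neuron by (9) thus gives squared bias $\Lambda^{-3}(\Sigma/(3\pi)+o(1))$.

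**Step 3: finite width.** Let $R=\lfloor N/(2m)\rfloor$. Draw $b_1,\dots,b_R$ independently from $\gamma$, and put $\alpha_i=1_{|b_i|\le\epsilon}\,\mu(b_i)/\gamma(b_i)$. Replace each neuron $v\phi(w\cdot x)$ by the analog version of
$$\frac vR\sum_{i=1}^R\Big[\alpha_i\,\phi((w+b_i)\cdot x)+(1-\alpha_i)\,\phi(w\cdot x)\Big],\tag{10}$$
omitting terms with coefficient zero. All remaining columns fit the full scale $1+\epsilon$. By (8), the down-projection can be given full scale $O(M/R)$.

Three errors separate (10) from $v$ times (9), uniformly in $x$.

- The programming noise of both projections has variance $O(c^2M^2/R)$.
- The sampling variance is also $O(c^2M^2/R)$, because $|\alpha_i(\phi_\sigma((w+b_i)\cdot x)-\phi_\sigma(w\cdot x))|\le M|b_i\cdot x|$.
- Truncation changes the mean by at most $CM\int_{|b|>\epsilon}|b|\gamma(b)\,db\le CMe^{-\epsilon^2/(8\beta)}$.

The two variances are $O(c^3e^{-\epsilon L})=o(h^3)$. The truncation error is $o(h^{3/2})$, since $\beta=O(c^2)$ and $L=o(c^{-2})$. By Minkowski's inequality, the mean squared error averaged over the samples is at most $\Lambda^{-3}\Sigma/(3\pi)+o(h^3)$. Some choice of samples does at least as well. Finally,
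$$(\Lambda h)^2\to\frac{\epsilon(1-\epsilon)}{(1+\epsilon)^2\log(1/\theta)},$$
and this limit tends to $1$ as $\epsilon\to0$. Hence $\limsup h^{-3}\mathcal E^*(\mathcal D)\le\Sigma/(3\pi)$. ∎

For plain replication, apply the claim in Step 2 with $\Lambda=1/c$ and $A=\phi_1-\phi$. The constant is
$$\|A\|_2^2=\frac1{2\pi}\int(1-e^{-t^2/2})^2t^{-4}dt=\frac{2-\sqrt2}{3\sqrt\pi}.$$

### D.2 Lower bound

It suffices to consider a sequence of deployments with error $\mathcal E\le Ch^3$. Down-projection noise is centered and independent of up-projection noise. By homogeneity of $\phi$, analog expert $s$ therefore has mean $F_s$ and variance at least $V_s$, where
$$F_s(x)=\sum_{j\le N}a_j\phi_c(u_j\cdot x),\qquad V_s(x)=\sum_{j\le N}|a_j|^2\nu(u_j\cdot x),\qquad\|u_j\|_\infty\le1.$$
Put $F=\sum_{s\notin\mathcal D}G_sF_s$ and $\tilde f=\sum_{s\notin\mathcal D}G_sf_s$. Independence across experts gives
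$$\mathcal E\ge\int|F-\tilde f|^2p+\sum_{s\notin\mathcal D}\int G_s^2V_s\,p.\tag{11}$$

Fix a neuron $(w,v)$ of an original expert $s_0\notin\mathcal D$. Call $y\in\mathbb S\cap w^\perp$ *good* if $p(y)>0$ and $y$ lies on no other hyperplane from (A2) or (A3). Almost every point of $\mathbb S\cap w^\perp$ with $p>0$ is good. Fix a good $y$. In Steps 1–3, constants may depend on $y$, and only the analog experts with $G_s(y)>0$ matter.

**Step 1: the variance is small at every point near $y$.** For $x$ near $y$, the weight $G_s^2p$ is bounded below on a cap of fixed small radius centered at $x$. Write the points of this cap as $x'=x\cos\vartheta+\eta\sin\vartheta$, with $\eta\perp x$ a unit vector.

For any $u$, at least half of the cap has $u\cdot\eta\ge0$. There $u\cdot x'\ge\min(u\cdot x,0)$, so $\nu(u\cdot x')\ge\nu(u\cdot x)/3$ by Lemma A.1(a). Thus $V_s(x)$ is at most six times the average of $V_s$ over the cap. By (11),
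$$V_s(x)\le Ch^3.\tag{12}$$

**Step 2: growth along a curve crossing the kink.** Let $e$ be a signed coordinate vector with $w\cdot e=1$, and put
$$x_y(z)=\frac{y+ze}{\sqrt{1+2z\,(y\cdot e)+z^2}}.$$
This curve is holomorphic near $0$, lies on $\mathbb S$ for real $z$, and satisfies $x_y'(z)=e-(y\cdot e)y+O(|z|)$.

Fix $\lambda'>\lambda>1$, and take $A$ as in Lemma A.2. Choose $\delta>0$ with $1+(1+2\delta)^2<2\lambda$. Let $Y=hL=c\sqrt L$, which tends to zero. Consider a real $z$ with $|z|\le AY$ and a complex $z'$ with $|z'-z|\le Y$. For $\|u\|_\infty\le1$, write $b=u\cdot x_y(z)$ and $b+c\tau=u\cdot x_y(z')$. Then $|\tau|\le C\sqrt L$. We claim that eventually, uniformly in $u,z,z'$,
$$|\phi_c(b+c\tau)-\phi_c(b)|\le\sqrt{\nu(b)}\;e^{(1+2\delta)^2L/2}.\tag{13}$$

- If $|u\cdot y|\le\delta$, then $|u\cdot x_y'|\le1+2\delta$ on the segment from $z$ to $z'$. So $|\tau|\le(1+2\delta)\sqrt L$, and Lemma A.1(b) gives (13).
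- If $u\cdot y<-\delta$, then $b\le-\delta/2$. Since $L=o(c^{-2})$, Lemma A.1(c) bounds the left side by $2\sqrt{2\nu(b)}$.
- If $u\cdot y>\delta$, use $\phi_c(t)=t+\phi_c(-t)$ and the previous case. The left side is at most $c|\tau|+2\sqrt{2\nu(-b)}\le C\sqrt{L\,\nu(b)}$, by Lemma A.1(a).

As $L\to\infty$, this proves (13). We also have $\phi_c(b)\le C\sqrt{\nu(b)}/c$. This follows from Lemma A.1(c) for $b\le0$, and from Lemma A.1(a) and $b\le\sqrt d$ for $b\ge0$.

Sum over neurons using Cauchy–Schwarz and (12). Since $Nh\le e^L$, we have $\sqrt{NV_s}\le Che^{L/2}$, and so
$$|F_s(x_y(z'))-F_s(x_y(z))|\le Ch\,e^{(1+(1+2\delta)^2)L/2},\qquad|F_s(x_y(z))|\le Ch\,e^{L/2}/c.$$
By (A2), $G_s\circ x_y$ extends holomorphically to a fixed disc. It is bounded there and changes by $O(Y)=O(c\sqrt L)$ between $z$ and $z'$. Hence, eventually,
$$|F(x_y(z'))-F(x_y(z))|\le he^{\lambda L}.\tag{14}$$

**Step 3: the error along the curve.** Define
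$$P_L(t)=\frac{F(x_y(ht))-\tilde f(y)}h,\qquad f_L(t)=\frac{\tilde f(x_y(ht))-\tilde f(y)}h.$$
Apply (14) in steps along the real axis and then once vertically. This gives $|P_L(t)-P_L(0)|\le(A+2)e^{\lambda L}$ on the rectangle of Lemma A.2.

The function $\tilde f\circ x_y$ is Lipschitz near $0$. Because $y$ is good, its only nonsmooth term there is $G_{s_0}v\,\phi(w\cdot x_y(z))$, and $w\cdot x_y(z)=z+O(z^2)$. So $f_L(t)$ converges to a linear function plus $G_{s_0}(y)v\,\phi(t)$.

Apply Lemma A.2 and let $\lambda'\downarrow1$. Since $AY\to0$, for every fixed $z_0>0$ we obtain
$$\liminf\ h^{-3}\int_{-z_0}^{z_0}|F-\tilde f|^2(x_y(z))\,dz\ \ge\ \frac{G_{s_0}(y)^2|v|^2}{3\pi}.\tag{15}$$

**Step 4: summing over kinks.** For each original neuron $(s,r)$ with $s\notin\mathcal D$, choose a compact set $\mathcal Y_{s,r}$ of its good points. These sets are pairwise disjoint.

The map $(y,z)\mapsto x_y(z)$ is injective, because $\mathbb R^d=w^\perp\oplus\mathbb Re$. Its Jacobian at $z=0$ is the component of $x_y'(0)$ along $w/|w|$, which is $1/|w|$. Given $\eta>0$, take $z_0$ so small that the images of the sets $\mathcal Y_{s,r}\times[-z_0,z_0]$ are disjoint, and that $p$ times the Jacobian is at least $(1-\eta)p(y)/|w_{s,r}|$ on them.

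Then (11), (15) and Fatou's lemma give
$$\liminf\ h^{-3}\mathcal E\ \ge\ \frac{1-\eta}{3\pi}\sum_{s\notin\mathcal D,\,r}\frac{|v_{s,r}|^2}{|w_{s,r}|}\int_{\mathcal Y_{s,r}}G_s^2\,p.$$
Let $\eta\to0$ and let the compact sets exhaust the good points. The right side tends to $\Sigma/(3\pi)$. ∎

## E Proof of Theorem 4.4

Constants may depend on $f,c,q,d$.

**Necessity.** Take an expert of width $N$ with error $O(N^{-a})$ and mean $F$. Lemma 4.1 gives $|F(\zeta)|\le C\sqrt Ne^{C|\zeta|^2}$. For $x\in\mathbb S$ and $n\ge4$, apply Cauchy's estimate to $t\mapsto F(tx)$ on $|t|=\sqrt n$. It shows that the Taylor polynomial of $F$ of degree $n$ is within $C\sqrt Ne^{Cn}n^{-n/2}$ of $F$ on $\mathbb S$.

Choose $N=\lceil n^{n/2}\rceil$. We obtain $b>0$ and polynomials $p_n$ of degree at most $n$ with $\sup_{\mathbb S}|f-p_n|\le Cn^{-bn}$.

Every polynomial agrees on $\mathbb S$ with a harmonic polynomial of no larger degree, so we may take $p_n$ harmonic. By the maximum principle, $|p_{n+1}-p_n|\le Cn^{-bn}$ on the unit ball. Bernstein's growth inequality bounds a univariate polynomial of degree $l$ at $t\in\mathbb C$ by $(1+2|t|)^l$ times its maximum on $[-1,1]$. Applying it in each coordinate on an inscribed cube gives
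$$|p_{n+1}(\zeta)-p_n(\zeta)|\le Cn^{-bn}\big(C(1+|\zeta|)\big)^{d(n+1)}.$$
Summing over $n$ shows that $p_n$ converges to an entire function of finite order. This function equals $f$ on $\mathbb S$.

**Sufficiency.** By Cauchy's estimates, the absolute values of the degree-$l$ Taylor coefficients of the extension sum to at most $Cl^{-bl}$, for some $b>0$. Take real parts and truncate at degree $n$. The resulting polynomial has a bounded coefficient sum and is within $Cn^{-bn}$ of $f$ on $\mathbb S$.

The polarization identity
$$t_1\cdots t_l=\frac{l^l}{2^l\,l!}\sum_{\epsilon\in\{\pm1\}^l}\epsilon_1\cdots\epsilon_l\Big(\frac1l\sum_i\epsilon_it_i\Big)^l$$
writes this polynomial as a combination of at most $C^n$ powers $(u\cdot x)^l$. Here $l\le n$, $\|u\|_1\le1$, and the coefficients are at most $C^n$.

Program $u$ with full scale $1$ and use the Hermite read-out $H(t)=\mathbb E(t+icg')^l$, where $g'$ is an independent standard Gaussian. This is a real polynomial. By rotation invariance of $g+ig'$, the unit has mean $(u\cdot x)^l$. Its second moment is at most $\mathbb E|u\cdot x+c(g+ig')|^{2l}\le(Cn)^n$.

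Dividing the $N$ units equally among the powers gives variance at most $(C_2n)^n/N$. Take the largest $n$ with $(C_2n)^n\le\sqrt N$. Then $n\log n\sim\frac12\log N$, and the error is $O(N^{-1/4}+N^{-b/3})$. ∎
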